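\documentclass[nopreprintline,3p]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\newcommand{\Skip}{\mathtt{skip}}
\newcommand{\pop}{\mathtt{pop}}
\newcommand{\push}{\mathtt{push}}
\newcommand{\tp}{\mathtt{tp}}
\newcommand{\view}{\mathtt{view}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\rank}{\mathtt{rank}}
\newcommand{\sig}{\mathtt{sig}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\Qry}{\mathit{Qry}}
\newcommand{\Blk}{\mathit{Blk}}
\newcommand{\Wrt}{\mathit{Wr}}
\newcommand{\Tagw}{\mathit{Tag}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
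\newcommand{\calI}{\mathcal{I}}
\newcommand{\At}{\mathit{At}}
\newcommand{\com}{\mathit{com}}
\newcommand{\id}{\mathit{id}}
\newcommand{\done}{\Rightarrow}

\begin{document}

\begin{frontmatter}

\title{Tight Bounds for Register Pushdown Systems with Freshness Property:\\
  Reduction to Pushdown Systems and LTL Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Register pushdown systems (RPDS) model recursive programs that handle data
values. Takata, Senda and Seki showed that, under a freshness property, every
RPDS is bisimilar to a pushdown system (PDS), and hence LTL model checking with
valuations given by register automata (RA) is decidable. This paper determines
how far the cost of these two results can be lowered.
For an RPDS with $n$ states and $k$ registers, exactly $nN_k$ states are needed
in the worst case by a bisimilar PDS, where $N_k\sim e^{e-1}k^k$ is an explicit
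number. The model checking problem is 2EXPTIME-complete, even for the fixed
formula $\Diamond A$ and one deterministic RA. More precisely, let $m$ be the
number of RA states that can be entered by a transition. For a fixed formula the
problem is solvable in time $2^{O(mk^k)}$ times a polynomial in the input size,
and for $m\ge21$ and $k\ge3$ every deterministic algorithm takes time
$2^{\Omega(mk^k)}$ on inputs of size polynomial in $mk^k$. The lower bounds rest
on no complexity-theoretic assumption.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Pushdown systems (PDS) describe the call stack of a recursive program, and
checking them against linear temporal logic (LTL) is a classical
problem~\cite{BEM97}. Esparza, Ku\v{c}era and Schwoon~\cite{EKS03} studied
\emph{regular valuations}, in which an atomic proposition inspects the whole
stack by a finite automaton. The resulting problem is EXPTIME-complete.

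Data values from an infinite domain can be added to these models by means of
registers. This turns finite automata into register automata (RA)~\cite{KF94}
and PDS into register pushdown systems (RPDS). Reachability for RPDS is
EXPTIME-complete~\cite{MRT17}. So is LTL model checking when the valuation is
given by the backward-deterministic RA of~\cite{STS21}.

Takata, Senda and Seki~\cite{TSS22} considered valuations given by arbitrary RA.
They proved that the problem is undecidable in general, and decidable under the
\emph{freshness property}: a value loaded from neither a register nor the stack
top has to be new. Their method converts an RPDS with $n$ states and $k$
registers into a bisimilar PDS with $nB_{2k+1}=nk^{(2-o(1))k}$ states, where
$B_j$ is the $j$-th Bell number, and converts each RA into a finite automaton.
Its running time is exponential in $k$ when these finite automata happen to be
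backward-deterministic. Otherwise they have to be determinized, which costs a
second exponential. No lower bound is given in~\cite{TSS22} for either step, and
to our knowledge the best lower bound available for the problem has been the
EXPTIME-hardness inherited from PDS.

In this paper we determine the cost of both steps. The results are the
following.
(i) A PDS bisimilar to an RPDS with the freshness property needs exactly $nN_k$
states in the worst case, where
\begin{equation}\label{eq:N}
  N_k=\sum_{j=0}^{k}\binom{k}{j}k^{k-j}B_j\;\sim\;e^{e-1}k^k .
\end{equation}
This holds for all $n,k\ge1$ and with no limit on the stack alphabet
(Theorem~\ref{th:states}).
(ii) The model checking problem of~\cite{TSS22} is 2EXPTIME-complete
(Theorem~\ref{th:complete}). Thus no algorithm avoids the second exponential.
(iii) Let $m$ count the RA states that can be entered by a transition. For a
fixed formula, the problem is solvable in time $2^{O(mk^k)}$ up to a polynomial
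factor (Theorem~\ref{th:upper}). For $m\ge21$ and $k\ge3$, the exponent $mk^k$
is optimal up to a constant factor (Theorem~\ref{th:time}).
The lower bounds in (ii) and (iii) need only the formula $\Diamond A$ and one
deterministic RA. They never use a fresh value, so they also hold for the
semantics without freshness.

The main step toward (ii) and (iii) is a deterministic RA that, with $21$ states
besides its initial ones, turns the stack into a random access memory of
$(k-1)^k$ bits. An address is an assignment to the registers. All $k$ registers
have to be used for the address, because reserving one of them would lose a
factor of about $k$ in the exponent. The RA therefore has no register in which
to keep a delimiter, and it has too few states to count to~$k$. We get around
this by writing on the stack a sequence of instructions that the RA executes on
a fixed schedule.

Several ingredients come from earlier work. Our upper bounds use a more
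economical encoding of the construction in~\cite{TSS22}, together with the stack
annotation of~\cite{EKS03}. Traversing the computation tree of an alternating
machine on a stack is the usual way to prove hardness for
PDS~\cite{BEM97,Wal01,EKS03}. Storing information in the arrangement of data
values in the registers was used for the EXPTIME-hardness in~\cite{MRT17}. There
the arrangement encodes a tape of polynomial length, whereas here it addresses
a tape of exponential length. Upper bounds doubly exponential in the number of
registers also arise for language inclusion of session automata~\cite{BHLM14}
and of tree automata with name allocation~\cite{PS24}.

Section~\ref{sec:prelim} collects notation and two facts from complexity theory,
and Section~\ref{sec:rpds} recalls the models and the problem.
Section~\ref{sec:states} proves~(i), and Section~\ref{sec:mc} proves (ii)
and~(iii). Section~\ref{sec:conclusion} closes with some remaining questions.

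\section{Preliminaries}
\label{sec:prelim}

We write $[k]=\{1,\ldots,k\}$ and fix a countably infinite set $D$ of \emph{data
values}. An \emph{assignment} is a map $\theta:[k]\to D$, also written
$[\theta(1),\ldots,\theta(k)]$, and $d\in\theta$ means that $d$ is in its range.
The \emph{type} $\tp(\cdots)$ of a tuple of data values and assignments is the
equivalence relation that tells which of its positions hold equal values. The
composition of maps is written $\theta h$, with $(\theta h)(i)=\theta(h(i))$.
Maps are applied to words letter by letter. The top of a stack is its leftmost
letter.

\subsection{Pushdown systems and bisimulation}

A \emph{pushdown system} (PDS) has finitely many states, a finite stack alphabet
and rules $(p,\gamma)\to(q,\com)$, where $\com$ is $\pop$, $\Skip$ or
$\push(\gamma')$. An \emph{instantaneous description} (ID) consists of a state
and a stack. The rule above leads from $(p,\gamma z)$ to $(q,z)$, $(q,\gamma z)$
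or $(q,\gamma'\gamma z)$, respectively. A nondeterministic finite automaton
(NFA) is a PDS with only pop rules and with a set of final states. It accepts an
ID if it can empty the stack and end in a final state.

A relation between the IDs of two systems is a \emph{bisimulation} if, for each
related pair, every transition of one member is matched by a transition of the
other so that the results are related again. A PDS is \emph{bisimilar} to a
system with starting ID $c_0$ if some bisimulation relates $c_0$ to an ID of the
PDS.

\subsection{Alternating Turing machines}

We use alternating Turing machines (ATM) without input, in the following normal
form. The cells $0,1,2,\ldots$ hold bits, initially $0$, and the head starts on
cell~$0$. A rule $(s,\beta,\beta',\mu,s_1,s_2)$ applies in state $s$ when the
scanned bit is $\beta$. It writes $\beta'$, moves the head by
$\mu\in\{-1,0,1\}$, and yields two \emph{children}, which are the resulting
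configurations with states $s_1$ and $s_2$. There is a final state $s_f$ without
rules. The \emph{accepting} configurations form the least set that contains
those with state $s_f$, and contains a configuration whenever some applicable
rule yields two accepting children. A step without universal branching is
expressed by $s_2=s_f$. The machine \emph{accepts} if its initial configuration
is accepting. It is \emph{terminating} if no infinite chain of children starts
at that configuration.

\begin{fact}[\cite{CKS81}]\label{fact:cks}
Let $L\subseteq\{0,1\}^*$ be decidable in deterministic time $2^{O(\ell)}$ on
inputs of length $\ell$. There is an integer $c\ge1$ such that, from a word $x$
and a number $\ell\ge\max(1,|x|)$ in binary, one can compute in polynomial time a
terminating ATM that uses at most $c\ell$ cells and accepts iff
$x0^{\ell-|x|}\in L$.
\end{fact}

This is the simulation of time $2^{O(\ell)}$ in alternating space $O(\ell)$. The
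machine first writes its input with the help of a binary counter, and a step
counter makes it terminating.

We also use a special case of the almost-everywhere time hierarchy theorem.
Algorithms are deterministic multitape Turing machines.

\begin{fact}[\cite{GHS91}]\label{fact:ghs}
There is a language $L_0\subseteq\{0,1\}^*$, decidable in time $2^{O(\ell)}$,
such that every algorithm deciding $L_0$ takes more than $2^{|x|}$ steps on all
but finitely many inputs~$x$.
\end{fact}

\section{Register pushdown systems and the model checking problem}
\label{sec:rpds}

The models in this section are those of~\cite{TSS22}.

\begin{definition}
A \emph{$k$-RPDS} $\calP=(P,\Delta)$ has a finite set $P$ of states and a set
$\Delta$ of rules $(p,\phi)\to(q,\com)$. The \emph{guard} $\phi$ is the type of a
triple $(\theta,d,\theta')$, and $\com$ is $\pop$, $\Skip$ or $\push(j)$ with
$j\in[k]$. An ID is a triple $(p,\theta,u)$, where each cell of the stack $u$ is
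a pair of a data value and a \emph{saved assignment}. Let $d$ be the data value
in the top cell of $u$. The rule above gives a transition
$(p,\theta,u)\done(q,\theta',u')$ if $\tp(\theta,d,\theta')=\phi$ and the
following \emph{freshness property} holds:
\begin{quote}
a value of $\theta'$ that is neither $d$ nor in $\theta$ occurs in no assignment
saved in $u$.
\end{quote}
Here $u'$ is $u$ without its top cell for $\pop$, is $u$ for $\Skip$, and is
$(\theta'(j),\theta')u$ for $\push(j)$. An ID with empty stack has no successor.
A \emph{run} is an infinite path of transitions.
\end{definition}

An ID
\begin{equation}\label{eq:id}
  c=(p,\theta_{l+1},(d_l,\theta_l)\cdots(d_1,\theta_1))
\end{equation}
is \emph{proper} if $d_i\in\theta_i$ for each $i\in[l]$ and, for each data value,
the indices $i$ such that $\theta_i$ contains it form an interval. Starting IDs
are always assumed to be proper and to have a nonempty stack.

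\begin{definition}
A \emph{$k$-RA} is a $k$-RPDS with only pop rules, together with a set of initial
states and a set $\xi$ of pairs of a state and a type of an assignment. It
\emph{accepts} an ID whose state is initial if some path leads from that ID to an
ID $(q,\theta,\varepsilon)$ with $(q,\tp(\theta))\in\xi$. It is
\emph{deterministic} if no ID has two successors.
\end{definition}

\begin{definition}
An instance $\calI$ of the \emph{model checking problem} consists of a $k$-RPDS
$\calP=(P,\Delta)$, a starting ID $c_0$, an LTL formula $\varphi$ over a set
$\At$ of atomic propositions, and for each $A\in\At$ a $k$-RA $\calA_A$ whose set
of initial states is $P$. An ID is labeled with $A$ if $\calA_A$ accepts it. The
question is whether the label sequence of every run from $c_0$
satisfies~$\varphi$.
\end{definition}

LTL has its usual semantics. In particular, $\Diamond A$ says that some ID of the
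run is labeled with $A$. The size $|\calI|$ is the length of an encoding that
lists all rules with their complete guards.

We call a state of an RA a \emph{working state} if it is the target of a rule.
Throughout, $m\ge1$ is an upper bound on the total number of working states of
the automata $\calA_A$. We count these states separately because each $\calA_A$
contains a copy of $P$ by definition.

\section{Size of a PDS bisimilar to an RPDS}
\label{sec:states}

\subsection{Views}

The PDS of~\cite{TSS22} keeps $\tp(\theta_l,d_l,\theta_{l+1})$ in its state when
it simulates the ID~\eqref{eq:id}. The part $\tp(\theta_l,d_l)$ does not change
while the cell is on the stack, so it can be kept in the stack symbol. We give a
name to what remains.

\begin{definition}
A \emph{view} is a pair $(f,E)$ of a partial map $f:[k]\to[k]$ and an equivalence
relation $E$ on the indices where $f$ is undefined. Let $V_k$ be the set of
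views. For assignments $\eta$ and $\theta$, let $\view(\eta,\theta)=(f,E)$, where
$f(i)$ is the least $j$ with $\eta(j)=\theta(i)$, if there is one, and $E$
relates two of the remaining indices when $\theta$ agrees on them.
\end{definition}

The view $\view(\eta,\theta)$ is determined by $\tp(\eta,\theta)$ and determines
$\tp(\theta)$. If $d\in\eta$, then $\view(\eta,\theta)$ and $\tp(\eta,d)$ together
determine $\tp(\eta,d,\theta)$. If $\eta$ is injective, every view equals
$\view(\eta,\theta)$ for some~$\theta$.

Counting by the number $j$ of indices where $f$ is undefined gives $|V_k|=N_k$,
which is the $r$-Bell number $B_{k,k}$ of~\cite{Mez11}. The ratio
$\binom kj k^{-j}$ is at most $1/j!$ and tends to it as $k$ grows, and
$\sum_jB_j/j!=e^{e-1}$. This proves the asymptotics in~\eqref{eq:N} and the bounds
$k^k\le N_k\le 6k^k$.

\begin{example}
For distinct $d_1,d_2,d_3$, the view $\view([d_1,d_2,d_2],[d_2,d_3,d_3])$ maps $1$
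to $2$ and has the single class $\{2,3\}$. For $k=1,2,3,4$ we have
$N_k=2,10,77,799$, whereas $B_{2k+1}=5,52,877,21147$.
\end{example}

\subsection{Construction of a PDS}

For a proper ID $c$ as in~\eqref{eq:id}, let $v_1=(\emptyset,\tp(\theta_1))$ and
$v_i=\view(\theta_{i-1},\theta_i)$ for $2\le i\le l+1$, and put
\[
  \alpha(c)=((p,v_{l+1}),\gamma_l\cdots\gamma_1),\qquad
  \gamma_i=(v_i,\tp(\theta_i,d_i)).
\]

\begin{proposition}\label{prop:pds}
For every $k$-RPDS $\calP=(P,\Delta)$ there is a PDS $\calP'$ with state set
$P\times V_k$ such that $\{(c,\alpha(c))\mid c\text{ proper}\}$ is a bisimulation.
It can be computed in time $|\calP|^{O(1)}2^{O(k\log k)}$.
\end{proposition}

\begin{proof}
Consider a transition from a proper ID~\eqref{eq:id}, with new assignment
$\theta'$. We first observe:
\begin{equation}\label{eq:old}
  \text{if $d\in\theta'$ and $d\in\theta_i$ for some $i\le l$, then $d\in\theta_l$.}
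\end{equation}
Indeed, by freshness either $d=d_l$ or $d\in\theta_{l+1}$, and in both cases
properness gives $d\in\theta_l$. Hence the sequence
$\theta_1,\ldots,\theta_l,\theta'$ satisfies the interval condition. The condition
survives deleting $\theta_l$ or repeating $\theta'$, so the successor is proper.

The state $(p,v_{l+1})$ and the symbol $\gamma_l$ determine
$\tp(\theta_l,d_l,\theta_{l+1})$. As $D$ is infinite, a rule with source $p$ is
applicable iff its guard agrees with $\tp(\theta_{l+1},d_l)$. The guard fixes the
equalities within $\theta'$. It also says of each $\theta'(i)$ either which value
of $(\theta_{l+1},d_l)$ it equals, or that it equals none, and in the latter case
$\theta'(i)\notin\theta_l$ by freshness. So $(p,v_{l+1})$, $\gamma_l$ and the rule
determine $\tp(\theta_l,\theta')$. They therefore determine how $\alpha(c)$
changes:
\begin{itemize}
\item For $\Skip$, the view in the state becomes $\view(\theta_l,\theta')$.
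\item For $\push(j)$, it becomes $\view(\theta',\theta')$, and the symbol
  $(\view(\theta_l,\theta'),\tp(\theta',\theta'(j)))$ is pushed.
\item For $\pop$, the symbol $\gamma_l$ is removed. Let $v_l=(f,E)$.
  By~\eqref{eq:old}, the new view maps $i$ to $f(j)$ if $\theta'(i)=\theta_l(j)$
  for some $j$ in the domain of $f$, and is undefined at $i$ otherwise. This
  includes the case $l=1$, where $f$ is empty. Its equivalence relation is read
  off $\tp(\theta')$.
\end{itemize}
We give $\calP'$ one rule performing this change for each state and top symbol of
an image $\alpha(c)$ and each rule of $\calP$ applicable to $c$. Then the
successors of $\alpha(c)$ are exactly the images of the successors of $c$. All
rules of $\calP'$ are found by going through the proper IDs with at most two
cells over $3k$ fixed data values.
\qed
\end{proof}

\subsection{Optimality of the construction}

The \emph{head type} of an ID with state $p$, assignment $\theta$ and top value
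$d$ is the pair $(p,\tp(\theta,d))$. Take $n$ states $p_1,\ldots,p_n$ and number
the head types $0,1,2,\ldots$ in any order. Let $\calP_{n,k}$ be the $k$-RPDS
with these states and with
\begin{enumerate}[label=(\arabic*)]
\item all push rules,
\item all pop rules that change neither the state nor any register, and
\item all skip rules that strictly decrease the number of the head type.
\end{enumerate}
Its starting ID is $(p_1,\eta,(\eta(1),\eta))$, where $\eta$ is injective.

Call an ID of any system \emph{dead} if it has no successor. Let $\dist(c)$ be the
length of a shortest path from $c$ to a dead ID, or $\infty$ if there is none. Let
$\rank(c)$ be the supremum of the lengths of the paths from $c$ on which $\dist$
is constant. Let $\sig(c)$ be the set of sequences of ranks along the shortest
paths from $c$ to a dead ID. A bisimulation preserves $\dist$, hence $\rank$, and
hence $\sig$.

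\begin{lemma}\label{lem:sig}
Let $c$ be an ID of $\calP_{n,k}$ with state $p$, assignment $\theta$ and data
values $d_l\cdots d_1$ on the stack, where $l\ge1$. Then $\sig(c)$ determines $l$,
$p$ and $\tp(\theta,d_i)$ for each $i\in[l]$.
\end{lemma}

\begin{proof}
A pop is possible whenever the stack is nonempty, so $\dist$ is the stack height.
The transitions that preserve it are the skips. Any head type with a smaller
number can be reached in one skip, by loading the top value and fresh values. So
$\rank$ is the number of the head type. The only shortest path to a dead ID pops
$l$ times, and its head types are $(p,\tp(\theta,d_i))$ for $i=l,\ldots,1$.
\qed
\end{proof}

\begin{theorem}\label{th:states}
Let $n,k\ge1$. Under the freshness property, every $k$-RPDS with $n$ states has a
bisimilar PDS with $nN_k$ states, and every PDS bisimilar to $\calP_{n,k}$ has at
least $nN_k$ states.
\end{theorem}

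\begin{proof}
The first claim is Proposition~\ref{prop:pds}. Let $\calP'$ be bisimilar to
$\calP_{n,k}$. Call a path of $\calP'$ from $(q,z)$ \emph{shallow} if all its
stacks are longer than $|z|-k-2$. Such a path never exposes a symbol below the
top $k+2$ symbols of $z$. So the set of lengths of shallow paths from $(q,z)$ to a
dead ID depends only on $q$ and the prefix of $z$ of length $\min(|z|,k+2)$. There
are finitely many such pairs. Hence there is a constant $C$ such that
$\dist((q,z))\le C$ whenever a shallow path leads from $(q,z)$ to a dead ID.

Fix $h>C$ and let
\[
  u=(\eta(1),\eta)^h\,(\eta(k),\eta)\cdots(\eta(1),\eta).
\]
The ID $(p_1,\eta,u)$ is reachable from the starting ID, so it is related to some
ID $(q,z)$ of $\calP'$. We have $\dist((q,z))=h+k>C$.

For each state $p$ and each view $v$, choose $\theta_v$ with
$\view(\eta,\theta_v)=v$. One push and one pop lead from $(p_1,\eta,u)$ to
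$(p,\theta_v,u)$. Freshness is respected because $\eta$ is the only assignment
saved in $u$. Another $h+k$ pops lead to a dead ID. After $t$ steps of this path,
for $2\le t\le h+2$, the state is $p$, the assignment is $\theta_v$, and the lowest
$k$ cells are still present. By Lemma~\ref{lem:sig}, the value of $\sig$ at any of
these times determines $p$ and all the types $\tp(\theta_v,\eta(j))$, and so it
determines $(p,v)$.

Take a matching path of $\calP'$ from $(q,z)$. It has length $h+k+2$ and ends in a
dead ID, so it is not shallow. Thus its stack height reaches $|z|-k-2$. The height
drops by at most one in a step, so the first time $t$ at which it equals $|z|-2$
satisfies $2\le t\le h+2$. The ID at that time is $(q_{p,v},z')$ for some state
$q_{p,v}$, where $z'$ is $z$ without its top two symbols. Since
$\sig((q_{p,v},z'))$ determines $(p,v)$, the $nN_k$ states $q_{p,v}$ are pairwise
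distinct.
\qed
\end{proof}

The same example shows that the existence of a bisimilar PDS depends on
freshness already for one state and one register.

\begin{proposition}
If the freshness property is dropped, no PDS is bisimilar to $\calP_{1,1}$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:sig} still holds. For every $h$, an ID with $h$ distinct values on
the stack is reachable. A push may load any one of these values, and the $h$
resulting IDs have different values of $\sig$. In a PDS, the number of successors
of an ID is bounded by the number of rules.
\qed
\end{proof}

\section{Complexity of LTL model checking}
\label{sec:mc}

\subsection{Upper bound}

\begin{theorem}\label{th:upper}
Under the freshness property, the model checking problem is solvable in time
$|\calI|^{O(1)}\cdot2^{O(mk^k+|\varphi|)}$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:pds} to $\calP$ and to each $\calA_A$. In the latter
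case we obtain an NFA $\calA'_A$ by making $(q,v)$ final when $q$ and the type
determined by $v$ form a pair in $\xi$. Then $\calA_A$ accepts a proper ID $c$ of
$\calP$ iff $\calA'_A$ accepts $\alpha(c)$. So it suffices to check $\calP'$ from
$\alpha(c_0)$ with the labels given by these NFA.

Let $U$ be the disjoint union, over all $A$, of the states $(q,v)$ of $\calA'_A$
with $q$ a working state. Then $|U|\le mN_k\le6mk^k$. For a stack $z$, let
$S(z)\subseteq U$ be the set of states from which $z$ is accepted. Every rule of an
NFA leads into $U$. Hence $\gamma$ and $S(z)$ determine whether $\gamma z$ is
accepted from any given state, and in particular they determine $S(\gamma z)$.
Following~\cite{EKS03}, we store $S(z)$ in the symbol placed on top of $z$. This
yields a PDS of size $|\calI|^{O(1)}2^{O(mk^k)}$ in which the label of an ID on a
run depends only on its state and top symbol. For such labels, LTL model checking
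takes time $2^{O(|\varphi|)}$ times a polynomial in the size of the PDS and the
starting ID~\cite{BEM97,EKS03}.
\qed
\end{proof}

\subsection{Address machines}

For the lower bounds we pass through an intermediate model. Let $k\ge3$ and
$b\ge1$. We regard $1,\ldots,k$ as data values and call the value $k$ the
\emph{blank}. Let $G$ be the group of permutations of $[k]$ that fix $k$, and let
$H$ be the set of maps $[k]\to[k-1]$. An \emph{address} is a pair
$(j,a)\in\mathbb Z_b\times H$, where $\mathbb Z_b=\{0,\ldots,b-1\}$ with arithmetic
modulo $b$. A \emph{memory} assigns a bit to each of the $b(k-1)^k$ addresses.

\begin{definition}
A \emph{$(k,b)$-address machine} $\calZ$ has finitely many states, among them an
initial state $s_0$ and a final state $s_f$, and a set $R$ of rules
\begin{equation}\label{eq:rule}
  r=(s,j,h,\beta,\beta',\pi,s_1,s_2),
\end{equation}
where $s\ne s_f$, $s_1$ and $s_2$ are states, $(j,h)$ is an address, $\beta$ and
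$\beta'$ are bits, and $\pi\in G$. A configuration $(s,\theta,M)$ consists of a
state, a permutation $\theta\in G$ and a memory. Initially the state is $s_0$,
$\theta=\id$, and all bits are $0$. The rule $r$ applies to $(s,\theta,M)$ if
$M(j,\theta h)=\beta$. Its children are $(s_1,\theta\pi,M')$ and
$(s_2,\theta\pi,M')$, where $M'$ is $M$ with the bit at $(j,\theta h)$ set to
$\beta'$. Acceptance and termination are defined as for ATM.
\end{definition}

A tape can be placed in the memory in two ways. The first uses every address, and
the second keeps the machine small.

\begin{lemma}\label{lem:layout}
Let $\calT$ be a terminating ATM.
\begin{enumerate}[label=(\alph*)]
\item If $\calT$ uses at most $b(k-1)^k$ cells, a terminating $(k,b)$-address
  machine that accepts iff $\calT$ does can be computed in time polynomial in
  $|\calT|$ and $bk^k$.
\item If $\calT$ uses at most $(k-1)!$ cells, a terminating $(k,1)$-address machine
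  that accepts iff $\calT$ does can be computed in time polynomial in $|\calT|$
  and~$k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Give each cell its own address, keep the head position in the state, and use
$\pi=\id$ in every rule.

(b) Write a position $x<(k-1)!$ in the factorial number system, as
$x=\sum_{i=2}^{k-1}e_i\,(i-1)!$ with $0\le e_i<i$. Let $\rho_i\in G$ be the cycle
$(1\,2\cdots i)$ and put
\[
  \sigma_x=\rho_{k-1}^{e_{k-1}}\cdots\rho_3^{e_3}\rho_2^{e_2},\qquad
  \pi_i=\bigl(\rho_{i-1}^{i-2}\cdots\rho_3^{2}\rho_2^{1}\bigr)^{-1}\rho_i ,
\]
where an empty product is $\id$. The value $\sigma_x(k-1)$ determines $e_{k-1}$.
Cancelling the first factor and repeating, we see that the $\sigma_x$ are pairwise
distinct. For $x+1<(k-1)!$, let $i$ be the least index with $e_i<i-1$. This is
also the index of the lowest nonzero digit of $x+1$, and
$\sigma_{x+1}=\sigma_x\pi_i$.

For each two-element subset of $[k]$, fix a surjection $h\in H$ that identifies
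those two elements. The map $\theta h$ determines the subset, and since $h$ is onto
it also determines $\theta\in G$. Thus each $\theta\in G$ has $\binom k2$ bits of
its own, which the machine can read and write while its permutation is $\theta$.
We let $\sigma_x$ represent cell $x$. One of its bits holds the tape content, and
$i-1$ bits hold the digit $e_i$ in unary. This takes
$1+\binom{k-1}2\le\binom k2$ bits.

The simulation keeps the following invariant: the permutation is $\sigma_x$ when
the head is on cell $x$, and each cell visited so far holds its digits. This is
true initially, because $\sigma_0=\id$ and the digits of $0$ are all zero.
To move right, the machine reads the digits and finds the index $i$ above. For each
$i'=2,\ldots,k-1$ it then reads $e_{i'}$ into its state, applies $\pi_i$, writes the
corresponding digit of $x+1$, and applies $\pi_i^{-1}$. That digit is $0$,
$e_{i'}+1$ or $e_{i'}$ according as $i'<i$, $i'=i$ or $i'>i$. Finally it applies
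$\pi_i$. To move left, it finds the least $i$ with $e_i\ne0$ and applies
$\pi_i^{-1}$; the cell reached has been visited before. The branching of $\calT$ is
performed after the move. These routines terminate, and they need polynomially
many rules in $k$ for each rule of~$\calT$.
\qed
\end{proof}

\subsection{Construction of an RA reading the memory}
\label{sec:ra}

Fix a terminating $(k,b)$-address machine $\calZ$. The RPDS and the RA constructed
below only load values that are in a register or on top of the stack. Saved
assignments then have no effect, and we omit them. Stacks are words over $[k]$.

The RPDS will have a state $\st{ask}(r)$ for each rule $r\in R$. Started there, the
RA $\calA$ is to accept iff the bit that $r$ reads is different from the bit
$\beta$ that $r$ expects. The other initial states of $\calA$ have no rules. Besides
its initial states, $\calA$ has the $20b+1$ states
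\[
  \st{load}(\beta,j),\quad \st{test}(\beta,j),\quad
  \st{scan}(\beta,j,y,i),\quad \st{err},
\]
where $\beta$ is a bit, $j\in\mathbb Z_b$ is the \emph{counter}, $y\in\{0,1\}$ is the
\emph{flag} and $i\in[4]$ is the \emph{phase}. Let $a$ be the current assignment and
$x$ the letter being read. We call $x$ a \emph{hit} if $x=a(1)$. The moves are as
follows, and whatever is not mentioned stays unchanged.
\begin{enumerate}[label=(A\arabic*)]
\item In $\st{ask}(r)$, with $r$ as in~\eqref{eq:rule}, copy $x$ into all registers
  and go to $\st{load}(\beta,j)$.
\item In $\st{load}(\beta,j)$, replace $a$ by $[a(2),\ldots,a(k),x]$ and go to
  $\st{test}(\beta,j)$.
\item In $\st{test}(\beta,j)$, go to $\st{load}(\beta,j)$ on a hit, and to
  $\st{scan}(\beta,j,0,1)$ otherwise.
\item In phase $1$, a hit sets the flag to $1$. Go to phase $2$ in any case.
\item In phase $2+g$, where $g\in\{0,1\}$, if there is a hit and the flag and the
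  counter are both $0$, then \emph{report} $g$. This means going to $\st{err}$ if
  $g\ne\beta$, and having no move if $g=\beta$. Otherwise go to the next phase.
\item In phase $4$, a hit sets the flag to $0$. In any case, replace $a$ by
  $[a(2),\ldots,a(k),a(1)]$, decrease the counter by $1$, and go to phase~$1$.
\item In $\st{err}$, read any letter and stay there.
\end{enumerate}
On the empty stack, $\calA$ accepts in $\st{err}$ and in the $\st{scan}$ states with
$\beta=1$.

Next we define the words that will be put on the stack. The \emph{query} for
$h\in H$ is the word
\[
  \Qry(h)=k\;h(1)\;k\;h(2)\;k\cdots h(k)\;k
\]
of length $2k+1$. A \emph{block} is a word of length $4kb$, divided into
\emph{rounds} $0,\ldots,kb-1$ of four letters. Let $\Blk(t,i,x)$ be the block that
has $x$ as the $i$-th letter of round $t$ and blanks elsewhere. Write
$h\langle t\rangle=h(1+(t\bmod k))$. For an address $(j,h)$ and a bit $g$, let
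\begin{equation}\label{eq:write}
  \Wrt(j,h,g)=
  \Biggl(\prod_{t=0}^{k-1}\;\prod_{x\in[k-1]\setminus\{h\langle t\rangle\}}
     \Blk(t,1,x)\Biggr)\cdot
  \Blk(j,2+g,h\langle j\rangle)\cdot
  \Biggl(\prod_{x\in[k-1]}\Blk(0,4,x)\Biggr),
\end{equation}
where products denote concatenation. For $\theta\in G$, we say that
$\theta(\Wrt(j,h,g))$ \emph{writes} $g$ at $(j,\theta h)$.

Finally, choose distinct binary codes of equal length for the elements $\tau$ of
$(R\times\{1,2\})\cup\{\bot\}$. Let $\Tagw(\tau)$ be the code of $\tau$ with each $0$
replaced by a block of blanks and each $1$ replaced by $\Blk(0,4,1)$. For any
$\theta\in G$, the positions of the blanks in $\theta(\Tagw(\tau))$ determine~$\tau$.

A \emph{log} is a sequence of factors of the forms $\theta(\Wrt(j,h,g))$ and
$\theta(\Tagw(\tau))$, followed by one blank. The permutation $\theta\in G$ may vary
from factor to factor. A log \emph{represents} the memory whose bit at an address is
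the one written there by the topmost factor that writes at that address, or $0$ if
no factor does.

\begin{example}
Let $k=3$, $b=1$ and $h=[2,1,2]$. Reading $\Qry(h)=3231323$ gives $\calA$ the
assignments $[3,3,3]$, $[3,3,2]$, $[3,2,1]$ and $[2,1,2]$ in turn. We have
$\Blk(1,1,2)=3333\,2333\,3333$ and
\[
  \Wrt(0,h,1)=\Blk(0,1,1)\,\Blk(1,1,2)\,\Blk(2,1,1)\;\Blk(0,3,2)\;
  \Blk(0,4,1)\,\Blk(0,4,2).
\]
If $\calA$ scans this word with the assignment $[2,1,2]$, it reports $1$ in the
fourth block. With the assignment $[2,2,2]$, the second block sets the flag, the
fourth is ignored, and the sixth clears the flag.
\end{example}

\begin{lemma}\label{lem:read}
Let $u$ be a log representing $M$, let $\theta\in G$, and let $r$ be as
in~\eqref{eq:rule}. Then $\calA$ accepts $(\st{ask}(r),\theta,\theta(\Qry(h))\,u)$ iff
$M(j,\theta h)\ne\beta$.
\end{lemma}

\begin{proof}
Let $a=\theta h$. After $i$ applications of (A2) the assignment is
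$[k,\ldots,k,a(1),\ldots,a(i)]$, and the blank that follows is a hit iff $i<k$. So
after the query, $\calA$ is in $\st{scan}(\beta,j,0,1)$ with assignment $a$. We call
this state and assignment \emph{idle}.

Suppose that $\calA$ starts a block in phase $1$ with counter $j$ and assignment $a$.
In round $t$, the first register holds $a\langle t\rangle$ and the counter is $j-t$.
The number of rounds is a multiple of $k$ and of $b$, so the phase, counter and
assignment are restored at the end of the block unless a report occurs. As $a$
contains no blank, a blank is never a hit. Consequently $\Blk(t,i,x)$ has no effect
if $x\ne a\langle t\rangle$. If $x=a\langle t\rangle$, then it sets the flag for $i=1$
and clears it for $i=4$, and for $i=2+g$ it reports $g$ exactly when the flag is $0$
and $t\equiv j\pmod b$.

In particular, a tag leaves an idle $\calA$ idle. Now let an idle $\calA$ read
$\theta'(\Wrt(j',h',g))$. Since $\theta'$ permutes $[k-1]$ and fixes the blank, the
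first part of~\eqref{eq:write} sets the flag iff
$a\langle t\rangle\ne(\theta'h')\langle t\rangle$ for some $t<k$, that is, iff
$a\ne\theta'h'$. The middle block then reports $g$ iff $a=\theta'h'$ and $j=j'$. If it
does not report, the last part contains a hit in phase $4$, which clears the flag,
and $\calA$ is idle again.

Thus $\calA$ reports the bit of the topmost factor that writes at $(j,a)$, and it
accepts iff this bit differs from $\beta$. If there is no such factor, $\calA$ empties
the stack in a $\st{scan}$ state and accepts iff $\beta=1$. In that case $M(j,a)=0$.
\qed
\end{proof}

A guard is a complete type, so (A1)--(A7) must be listed separately for each type of
the current assignment. The computations in Lemma~\ref{lem:read} meet only the types
of $\id$, of $[k,\ldots,k,h(1),\ldots,h(i)]$ for $0\le i\le k$, and of the cyclic
shifts of $h$, where $h$ occurs in a rule of $\calZ$. This is because applying
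$\theta\in G$ does not change a type. We give $\calA$ rules and accepting conditions for
these $O(k|R|+1)$ types only. For each state and type there are at most $k+1$ ways in
which the letter can compare with the registers, and each needs at most one rule.
The resulting RA is deterministic and satisfies Lemma~\ref{lem:read}.

\subsection{Construction of an RPDS simulating an address machine}

The assignment of the RPDS $\calP$ is always an element $\theta\in G$, so register $k$
always holds the blank. The following operations are available.
\begin{itemize}
\item \emph{Push $w$}, for a word $w$ over $[k]$: push the registers named by $w$ in
  reverse order. This puts $\theta(w)$ on the stack.
\item \emph{Drop $w$}: pop $|w|$ letters.
\item \emph{Match $\tau$}: pop $|\Tagw(\tau)|$ letters, requiring each to equal register
  $k$ iff the corresponding letter of $\Tagw(\tau)$ is blank. The system is stuck if
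  this fails.
\item \emph{Apply $\pi$}: replace $\theta$ by $\theta\pi$ in a skip.
\end{itemize}
Each operation is a chain of new states. A step of the chain needs at most $k$ rules,
one for each register that the top value may equal. The starting ID is
$(\st{start},\id,k)$, with $\id$ as the saved assignment, and $\calP$ behaves as
follows. The components of a rule $r$ are named as in~\eqref{eq:rule}.
\begin{enumerate}[label=(P\arabic*)]
\item In $\st{start}$, push $\Tagw(\bot)$ and go to $\st{call}(s_0)$.
\item In $\st{call}(s_f)$, go to $\st{ret}$.
\item In $\st{call}(s)$ with $s\ne s_f$, choose a rule $r$ with source $s$. Push
  $\Qry(h)$ and enter $\st{ask}(r)$. Then drop $\Qry(h)$, push $\Wrt(j,h,\beta')$, apply
  $\pi$, push $\Tagw(r,1)$, and go to $\st{call}(s_1)$.
\item In $\st{ret}$, choose $\tau$ and match it.
  If $\tau=(r,1)$, push $\Tagw(r,2)$ and go to $\st{call}(s_2)$.
  If $\tau=(r,2)$, apply $\pi^{-1}$, drop $\Wrt(j,h,\beta')$, and go to $\st{ret}$.
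  If $\tau=\bot$, go to $\st{done}$.
\item In $\st{done}$, skip forever.
\end{enumerate}

We call an instance \emph{plain} if its formula is $\Diamond A$, its only RA is
deterministic, and no rule of the RPDS or the RA loads a value other than the values
of the registers and the stack top. The answer to a plain instance is the same with
and without the freshness property.

\begin{proposition}\label{prop:sim}
From a terminating $(k,b)$-address machine $\calZ$ one can compute, in time polynomial
in $|\calZ|$, $k$ and $b$, a plain instance with $k$ registers and at most $20b+1$
working states whose answer is negative iff $\calZ$ accepts.
\end{proposition}

\begin{proof}
Take $\calP$ as above, $\calA_A=\calA$ and $\varphi=\Diamond A$. All words in
Section~\ref{sec:ra} have polynomial length, which gives the time bound. Call a path
\emph{clean} if none of its IDs is labeled with $A$. Only IDs with a state
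$\st{ask}(r)$ can be labeled. We have to show that a clean run exists iff $\calZ$
accepts.

Let $\kappa=(s,\theta,M)$ be a reachable configuration of $\calZ$, and let $u$ be a log
representing $M$. A path from $(\st{call}(s),\theta,u)$ \emph{returns} when it is in
state $\st{ret}$ with stack height $|u|$ for the first time. We claim the following
about the clean paths from this ID.
\begin{enumerate}[label=(\arabic*)]
\item Every infinite one returns.
\item No cell of $u$ is popped before returning, and a path can return only in
  $(\st{ret},\theta,u)$.
\item One of them returns iff $\kappa$ is accepting.
\end{enumerate}
As $\calZ$ is terminating, we may assume the claim for all children of $\kappa$. For
$s=s_f$ it follows from (P2). Otherwise a path begins by choosing a rule $r$ with source
$s$, and is stuck if there is none. By Lemma~\ref{lem:read}, it stays clean at
$\st{ask}(r)$ iff $r$ applies to $\kappa$. Suppose that $r$ applies. For $i=1,2$, the
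stack
\[
  u_i=(\theta\pi)(\Tagw(r,i))\;\theta(\Wrt(j,h,\beta'))\;u
\]
is a log representing the memory of the children. The path continues to
$(\st{call}(s_1),\theta\pi,u_1)$. By the hypothesis, a clean path cannot stay in this
call forever and can leave it only through $(\st{ret},\theta\pi,u_1)$. It can do so iff
the first child is accepting. There, every choice except $\tau=(r,1)$ gets stuck inside
the tag, and that choice leads to $(\st{call}(s_2),\theta\pi,u_2)$. The same reasoning
applies to the second child. After it, the only successful choice is $\tau=(r,2)$, which
leads to $(\st{ret},\theta,u)$. This proves (1) and (2). It also shows that a clean return
is possible iff some applicable rule has two accepting children, which is~(3).

Now apply the claim to the initial configuration and the log $\Tagw(\bot)\,k$. A clean
run must return from the first call, so $\calZ$ accepts. Conversely, if $\calZ$ accepts,
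some clean path returns, matches $\bot$ and stays in $\st{done}$ forever.
\qed
\end{proof}

\subsection{Time complexity}

\begin{theorem}\label{th:complete}
Under the freshness property, the model checking problem is 2EXPTIME-complete. It is
2EXPTIME-hard already for plain instances with at most $21$ working states.
\end{theorem}

\begin{proof}
Membership follows from Theorem~\ref{th:upper}. Let $K\subseteq\{0,1\}^*$ be decidable in
time $2^{2^{p(|x|)}}$, where $p$ is a polynomial. The language
$L=\{x10^i\mid i\ge2^{p(|x|)},\ x\notin K\}$ is decidable in time $2^{O(\ell)}$. Given $x$,
apply Fact~\ref{fact:cks} to $x1$ and $\ell=|x|+1+2^{p(|x|)}$. This gives a terminating ATM
that uses at most $c\ell$ cells and accepts iff $x\notin K$. The least $k\ge3$ with
$(k-1)!\ge c\ell$ is polynomially bounded in $|x|$. So Lemma~\ref{lem:layout}(b) and
Proposition~\ref{prop:sim} produce, in polynomial time, an instance of the required kind
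whose answer is positive iff $x\in K$.
\qed
\end{proof}

\begin{theorem}\label{th:time}
There is a constant $\epsilon>0$ such that the following hold for every algorithm $X$ that
solves all plain instances.
\begin{enumerate}[label=(\alph*)]
\item For all but finitely many pairs $(m,k)$ with $m\ge21$ and $k\ge3$, $X$ takes more than
  $2^{\epsilon mk^k}$ steps on a plain instance with $k$ registers, at most $m$ working
  states and size $(mk^k)^{O(1)}$.
\item For all but finitely many $k$, $X$ takes more than $2^{\epsilon(k-1)!}$ steps on a plain
  instance with $k$ registers, at most $21$ working states and size $k^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L_0$ be the language of Fact~\ref{fact:ghs}. Fact~\ref{fact:cks} gives a constant $c$
and, for each $\ell\ge1$, a terminating ATM $\calT_\ell$ that uses at most $c\ell$ cells and
accepts iff $0^\ell\in L_0$. It is computable in time polynomial in the number of binary
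digits of~$\ell$.

For (a), put $b=\lfloor(m-1)/20\rfloor$ and $\ell=\lfloor b(k-1)^k/c\rfloor$, and turn
$\calT_\ell$ into an instance by Lemma~\ref{lem:layout}(a) and Proposition~\ref{prop:sim}. For
(b), put $\ell=\lfloor(k-1)!/c\rfloor$ and use Lemma~\ref{lem:layout}(b) instead. We call $\ell$
the \emph{index} of the instance, and disregard the finitely many parameters with $\ell=0$. The
instances have the stated sizes, and an instance of index $\ell$ has a negative answer iff
$0^\ell\in L_0$. Since $m\le40b$ and $k^k\le4(k-1)^k$, we have
\begin{equation}\label{eq:index}
  mk^k<160c(\ell+1)\ \text{ in (a)},\qquad (k-1)!<c(\ell+1)\ \text{ in (b)}.
\end{equation}
Hence only finitely many parameters give index $\ell$, and all their instances can be listed in
time polynomial in~$\ell$.

Consider the following algorithm $Y$ for $L_0$. On input $0^\ell$, it lists the instances of
index $\ell$ and runs $X$ on each for $2^{\lceil\ell/3\rceil}$ steps. If one of these
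computations halts, $Y$ outputs the opposite answer. Otherwise, and on all other inputs, $Y$
runs some fixed algorithm for $L_0$. For large $\ell$, if one of the computations halts, $Y$
takes at most $2^\ell$ steps on $0^\ell$. By Fact~\ref{fact:ghs}, this happens for only finitely
many $\ell$. So, with finitely many exceptions, $X$ takes more than $2^{\ell/3}$ steps on each of
our instances, where $\ell$ is its index. As $\ell/3\ge(\ell+1)/6$, both claims follow
from~\eqref{eq:index} with $\epsilon=1/(960c)$.
\qed
\end{proof}

On the instances of part~(a), the bound of Theorem~\ref{th:upper} is $2^{O(mk^k)}$, so the two
theorems agree up to the constant in the exponent. In particular, no algorithm runs in time
$|\calI|^{O(1)}2^{o(k^k)}$, even when $\varphi=\Diamond A$ and $m=21$. Part~(b) shows that the
exponent is still at least $k^{(1-o(1))k}$ when the whole instance has size polynomial in~$k$.

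\section{Conclusion}
\label{sec:conclusion}

We have determined how far the reduction of Takata, Senda and Seki can be improved. The number
of states of the bisimilar PDS can be lowered from $nB_{2k+1}$ to $nN_k$, and in the worst case
no further. The second exponential, which enters their method through determinization, belongs
to the problem itself: LTL model checking with regular valuations under the freshness property
is 2EXPTIME-complete, and for $m\ge21$ and $k\ge3$ the optimal exponent of its running time on
the formula $\Diamond A$ is $\Theta(mk^k)$.

The systems that attain the exact bounds in Theorems~\ref{th:states} and~\ref{th:time}(a) have
exponentially many rules in $k$. For instances of size polynomial in $k$, our upper and lower
bounds on the exponent differ by a factor $2^{O(k)}$, and we leave this gap open. We have also
made no attempt to minimize the constant~$21$.

\end{document}
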